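# Weight Perturbation versus All Black-Box Learners in Random Linear Tasks: With Weak Feedback Noise, Weight Perturbation Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

Weight perturbation (WP) learns from a scalar reward without using the activity of the network. In low-dimensional tasks, its convergence rate is set by the number of relevant weights, its irrelevant weights diffuse, and it slows down when the task is split into subtasks. We ask whether a more elaborate learner that is equally ignorant of the inputs can avoid these costs. We consider $M$ linear outputs and $P$ subtasks, each with $d$ equally strong, randomly mixed latent inputs. The learner has unlimited memory and computing power and chooses its own curriculum. Each trial returns one linear combination of boundedly many errors, with Gaussian noise of relative size $\gamma>0$. For fixed $M,P,\tau,\gamma$ and $d\to\infty$, we prove that $\tau MP^2d$ trials leave at least a fraction $e^{-\tau}$ of the expected error, however small $\gamma$ is. WP attains this bound in the limit of many input neurons and weak noise. In the same limit, we determine the exact trade-off between trial number, error and weight displacement. WP with an increasing learning rate attains all of it. For exactly noise-free feedback, we prove the bounds only for learners that measure directional derivatives at $o(\sqrt d)$ points.

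## I. INTRODUCTION

An animal that practices a movement often receives little more than a judgment of how well it did. Two classical models turn such feedback into synaptic change. Weight perturbation (WP) tries out random changes of the weights [2]. Node perturbation (NP) tries out random changes of the summed inputs and assigns credit to the synapses according to their presynaptic activity [3]. For tasks without temporal extent, NP is much faster [4].

Züge, Klos and Memmesheimer [1] showed that the comparison changes for temporally extended, low-dimensional tasks. With $M$ outputs and $d$ equally strong latent inputs, both rules reduce the error by a factor $1-1/(Md+2)$ per trial. WP keeps two disadvantages. Its task-irrelevant weights diffuse, and if the task consists of $P$ subtasks that are presented separately, it needs about $P$ times as many trials as NP.

These findings have two possible explanations. WP is *simple*: it perturbs isotropically, uses each reward once, and takes the subtasks as they come. WP is also *blind*: it never sees the inputs. If simplicity were the cause, one could do better by storing past trials, estimating curvature, adapting the perturbations or designing a curriculum. To separate the explanations, one has to find the best of all blind learners.

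Known lower bounds for optimization from function values do not identify it. They restrict the algorithm [7,8], concern the regime dominated by noise [9,10], or determine orders of magnitude in other problem classes [12,13]. They leave room for a learner that is, say, ten times faster than WP.

We show that for random linear tasks with equally strong inputs there is no such room. In the limit of large $d$ and weak but nonzero feedback noise, the rate of WP, its weight diffusion and its slowdown with $P$ are the best possible, including their numerical constants. Section II introduces the model and states the results, Sec. III discusses their scope, and Sec. IV outlines the method. The appendixes contain the proofs.

## II. RESULTS

### A. Learning models and task principles

We consider $M$ linear neurons with $N$ inputs and an $M\times N$ weight matrix $w$, initially zero. A trial lasts $T\ge d$ steps. Subtask $p\in\{1,\dots,P\}$ is built from $d$ latent inputs with $T^{-1}\sum_t s_{\mu t}s_{\nu t}=\delta_{\mu\nu}$. Its input rates and targets are

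$$r_{jt}=\sum_\mu (A_p)_{\mu j}s_{\mu t},\qquad z^*_{it}=\sum_\mu (B_p)_{\mu i}s_{\mu t}. \tag{1}$$

All entries of $A_p\in\mathbb R^{d\times N}$ and $B_p\in\mathbb R^{d\times M}$ are independent and standard normal. They are drawn once, before learning. The quadratic error of Ref. [1] becomes

$$E_p(w)=\tfrac12|A_pw^\top-B_p|^2=\tfrac12|X_p\hat w|^2,\qquad X_p=(-B_p,\,A_p),\quad \hat w=\begin{pmatrix}I_M\\ w^\top\end{pmatrix}. \tag{2}$$

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. For $N\to\infty$, the $Pd$ input directions become orthogonal and equally strong. This is the setting of Ref. [1] with $N_{\rm eff}^{\rm trial}=d$ and $N_{\rm eff}^{\rm task}=Pd$, for disjoint subtasks and a randomly oriented relevant subspace.

A **black-box learner** knows this model but not the matrices $X_p$. In trial $k$, it chooses a subtask $p_k$ and a linear combination of the errors $E_{p_k}$ at up to $K$ weight matrices. By Eq. (2), this signal equals $\operatorname{tr}(Q_kX_{p_k}^\top X_{p_k})$ for a symmetric matrix $Q_k$ of rank at most $KM$. We normalize $|Q_k|=1$. The learner receives

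$$y_k=\frac{\operatorname{tr}(Q_kX_{p_k}^\top X_{p_k})}{\sqrt{2d}}+\gamma\zeta_k, \tag{3}$$

with independent standard normal $\zeta_k$. For fixed $Q_k$, the first term has unit variance over tasks, so $1/\gamma^2$ is a signal-to-noise ratio. After $n$ trials, the learner returns a weight matrix $w$. All its choices may be arbitrary measurable functions of earlier feedback and private random numbers.

The case $K=2$ includes the difference between a perturbed and an unperturbed run. Learners that only use ranks, signs or noisier versions of the $y_k$ are also included. NP is not, since it uses the inputs.

WP is the following black-box learner. It draws $p_k$ uniformly and a matrix $\xi$ with standard normal entries, and updates

$$\Delta w=-\frac{h}{MPdN}\left[\frac{E_{p_k}(w+\xi)-E_{p_k}(w-\xi)}{2}+\text{noise}\right]\xi, \tag{4}$$

with the noise prescribed by Eq. (3). Because the error is quadratic, the symmetric difference is a directional derivative. Equation (4) is thus the rule of Ref. [1] for infinitesimal perturbations. For large $d$, the optimal learning rate found there corresponds to $h=1$.

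We describe learning by the rescaled trial number, the relative error and the squared weight displacement per neuron:

$$\tau=\frac{n}{MP^2d},\qquad \varepsilon=\frac{\langle\sum_pE_p(w)\rangle}{\langle\sum_pE_p(0)\rangle},\qquad \rho=\frac{\langle|w|^2\rangle}{M}. \tag{5}$$

Angular brackets average over the task, the noise and the learner's random numbers.

### B. Theoretical analysis

Our main result is an inequality between these three quantities. For $\lambda>0$, let

$$g_\lambda(s)=\frac1{s+\lambda}+\ln\Big(1+\frac s\lambda\Big),\qquad G_\lambda(\rho)=\min_{0\le s\le\rho}g_\lambda(s). \tag{6}$$

**Theorem 1.** *Fix $M,P,K$ and $\tau_{\max}$. There are constants $C,d_0$, depending only on these, such that for all $d\ge d_0$, all $N$, $0<\gamma\le1$ and $\tau\le\tau_{\max}$, every black-box learner satisfies*

$$\tau+\delta+\frac{\varepsilon+\delta}{\lambda}\ \ge\ G_\lambda(\rho)\quad\text{for all }\lambda>0, \tag{7}$$

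*with $\delta=C/(\gamma^2\sqrt{\ln d})$. In particular,*

$$\varepsilon\ \ge\ e^{-\tau-\delta}-\delta. \tag{8}$$

Equation (8) follows from Eq. (7) with $\lambda=\varepsilon+\delta$, since $g_\lambda\ge1-\ln\lambda$. Equation (7) is proved in Appendixes A and B. The next result, proved in Appendix C, shows that it is sharp.

**Theorem 2.** *Consider WP in the limit $N\to\infty$, then $d\to\infty$ at fixed $\tau$, then $\gamma\to0$.*

*(i) For $h=1$, it reaches $\varepsilon=e^{-\tau}$ and $\rho=1-e^{-\tau}$.*

*(ii) For any $v_0>0$, define $v(\tau)$ and the learning rate by*

$$v+\ln v=v_0+\ln v_0-\tau,\qquad h=\frac1{1+v}. \tag{9}$$

*Then*

$$\varepsilon=\frac{v(1+v)}{v_0(1+v_0)},\qquad \rho=\frac{v_0-v}{v_0(1+v_0)}, \tag{10}$$

*and Eq. (7) with $\delta=0$ is an equality for $\lambda=v/[v_0(1+v_0)]$. Every pair with $\varepsilon>0$ and $0<\rho<1-\varepsilon$ is reached in this way.*

Sections II C–E describe the consequences in the limit of Theorem 2, where $\delta$ vanishes.

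### C. Error dynamics

For a single task, Eq. (8) says that reducing the error to a fraction $\varepsilon$ takes at least $Md\ln(1/\varepsilon)$ trials. Plain WP needs exactly this number. Momentum, covariance adaptation, quasi-Newton steps and even exact Bayesian inference cannot save a fixed fraction of the trials.

It is natural to expect otherwise, because the task has only $Md$ unknown target coefficients and each feedback value can be very precise. A learner that knows the inputs can indeed measure the coefficients one by one and finish after $Md$ trials. After the same number of trials, every black-box learner still has at least $1/e$ of its error left.

The proof shows why precision does not help. To leading order, a feedback value acts as one linear constraint on the Gaussian variables that matter for learning. Such a constraint removes at most one unit of variance, however many digits it has.

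### D. Weight diffusion

The two theorems give the minimal time to reach an error $\varepsilon\in(0,1)$ with a displacement of at most $\rho$:

$$\tau_{\min}(\varepsilon,\rho)=\sup_{\lambda>0}\big[G_\lambda(\rho)-\varepsilon/\lambda\big]. \tag{11}$$

For $N\to\infty$ and bounded error, the displacement within the relevant subspace has squared norm $O(1/N)$. Thus $\rho$ is due entirely to irrelevant weights, whose mean square is $\rho/N$.

A learner at the speed limit $\tau=\ln(1/\varepsilon)$ must have $\rho\ge1-\varepsilon$. This follows from Eq. (7) with $\lambda=\varepsilon$, since $g_\varepsilon$ has its unique minimum at $s=1-\varepsilon$. Such a learner therefore moves its irrelevant weights at least as far as WP does. For slower learners, $G_\lambda(\rho)\ge1/(\rho+\lambda)$ and the choice $\lambda=\rho\sqrt\varepsilon/(1-\sqrt\varepsilon)$ yield

$$\tau\rho\ \ge\ (1-\sqrt\varepsilon)^2. \tag{12}$$

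The optimal schedule, Eq. (9), *raises* the learning rate during training. Diffusion is driven by the current error, so it pays to be slow while the error is large. For example, reaching $\varepsilon=0.01$ at full speed takes $\tau\approx4.6$ and leaves $\rho=0.99$. Limiting the displacement to $\rho=0.1$ takes $\tau\approx10.6$.

### E. Multiple subtasks

With $P$ subtasks, every black-box learner needs $MP^2d\ln(1/\varepsilon)$ trials. This covers blocked and interleaved practice, repeating a perturbation on several subtasks, and selecting subtasks by their estimated errors. None of these improves on random order.

With noise-free feedback and infinitesimal perturbations, NP needs only $MPd\ln(1/\varepsilon)$ trials [Ref. [1], Eq. (15)]. The factor $P$ by which WP falls behind is thus shared by all learners covered by Theorem 1.

The results extend to batches. Suppose a trial reports the summed signal of $b$ freely chosen subtasks, again with relative noise $\gamma$. It can be simulated by adding the feedback of $b$ single trials, so Theorem 1 holds with $\tau=bn/(MP^2d)$. WP with random batches attains the bound (Appendix C). The proportionality between convergence rate and batch size, found for WP in Ref. [1], therefore also holds for the optimal black-box learner.

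### F. Noise-free feedback

Theorem 1 allows arbitrarily weak noise but does not cover $\gamma=0$. For that case, we prove the bound for a restricted class.

**Theorem 3.** *Let $\gamma=0$. Suppose every trial reports $E_p(w+\xi)-E_p(w-\xi)$, where $p,w,\xi$ are chosen adaptively but $w$ takes at most $J\le\sqrt d$ distinct values. Under the other assumptions of Theorem 1, Eqs. (7) and (8) hold with $\delta=C(J^2/d+d^{-1/2})$.*

The proof is in Appendix B 6. We do not know whether the restriction on $J$ can be removed.

## III. DISCUSSION

In the tasks studied here, the costs of WP are caused by its blindness. Its simplicity costs nothing to leading order. An improved rule needs information beyond the scalar feedback, as do the rules WP0 and HP of Ref. [1], which use presynaptic activity.

This also bears on the experimental signatures proposed in Ref. [1]. Within our model, movement of irrelevant weights and a benefit from batching are shared by all black-box learners that are as fast as WP. Conversely, a violation of Eq. (7) would exclude the whole class, without any assumption about its synaptic mechanisms.

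The learning curve of WP at constant rate is due to Ref. [1]. Related convergence bounds in terms of the effective rank of the Hessian appear in Ref. [5]. Reference [6] analyzes the diffusion of irrelevant weights in evolution strategies and observes it in language models. These studies concern particular algorithms.

Among lower bounds, those for isotropic sampling [7] and for comparison-based search [8] show the familiar slowdown with dimension within restricted classes. Bounds for noisy quadratics [9,10] describe the regime in which the error decays as a power of $n$. Kerger [12] treats deterministic algorithms with exact values for nonsmooth convex functions.

The closest methods are those of Braverman et al. [11] and Dorn et al. [13]. The former condition a Wishart matrix on adaptive matrix-vector products. Granting our learner such products would let it solve the task in $O(d)$ trials, so this cannot give Eq. (8). The latter treat exact function values by restricting the Wishart density to the affine space of consistent matrices. That density does not exist for the singular Gram matrices of low-dimensional tasks. To our knowledge, neither the constant in Eq. (8) nor the trade-off in Eq. (11) has been established in the literature for unrestricted adaptive learners.

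Our results have several limits. They concern expected values in a Gaussian ensemble of linear tasks with equally strong latent inputs. We make no claim of optimality for unequal strengths, where preconditioning may help. The numbers $M$, $P$ and $\tau$ stay fixed as $d$ grows. Finally, our bound on $\delta$ decays very slowly and gives no quantitative statement at biological dimensions such as $d\approx10$.

## IV. MATERIALS AND METHODS

The feedback is quadratic in $X_p$, so conditioning on it destroys Gaussianity. We proceed in three steps.

First, we select the few directions that the learner probes heavily. The selection rule is essentially the online principal component analysis of Karnin and Liberty [14]. A determinant estimate and Carleman's inequality [15] provide a threshold at which the selected directions have, taken together, been probed only a little before their selection.

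Second, we decompose $X_p$ along these directions into triangular form, as in Bartlett's decomposition of a Wishart matrix. Gaussian integration by parts [16] controls the norm of each row when it is created, and the variance left in it at the end. The difference bounds the distance of the triangular factor from the identity. The error terms involve a matrix martingale, which we estimate by an elementary case of the noncommutative martingale inequalities [17].

Third, a determinant inequality turns this bound into Eq. (7).

## APPENDIX A: PREPARATIONS

Throughout, $d$ is large and $C$ denotes constants that depend only on $M,P,K,\tau_{\max}$. The learner's random numbers are drawn in advance and included in every conditioning.

### 1. Reduction of the input dimension

We may assume that $X_p$ has $m\le 2M+KMn\le Cd$ columns. If it has more, we build an orthonormal family as follows. We start with the first $M$ coordinate vectors. Before trial $k$, we add $KM$ vectors such that the family spans the range of $Q_k$. At the end, we add $M$ vectors such that it spans the columns of $\hat w$.

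Each new vector is determined by earlier feedback, which depends only on earlier noise and on the images of earlier vectors under the $X_p$. By rotational invariance, all images are independent standard normal vectors, independent of the noise. Using this family as coordinates preserves Eq. (3), the final error, the form of $\hat w$ and $|w|$.

The standard bound $\Pr(\|X_p\|>\sqrt d+\sqrt m+t)\le e^{-t^2/2}$ [18] then gives, for every random variable $1\le R\le m$,

$$\langle R\|X_p\|^2\rangle\le Cd\langle R\rangle,\qquad \langle R\|X_p\|^4\rangle\le Cd^2\langle R\rangle. \tag{A1}$$

### 2. Heavily probed directions

Fix $L>0$. We select orthonormal vectors $q_1,\dots,q_R$ at trials $k_1\le\dots\le k_R$. The selection does not affect the learner.

The first $M$ vectors are the first coordinate vectors, with $k_i=0$. Let $\Pi_k$ project onto the orthogonal complement of the vectors selected before trial $k$, and put

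$$H_k=\sum_{j\le k}\Pi_jQ_j^2\Pi_j,\qquad \tilde Q_k=\Pi_kQ_k\Pi_k.$$

After trial $k$, we select an orthonormal eigenbasis for all eigenvalues $\ge L$ of $H_k$ on the range of $\Pi_k$. Later increments of $H_k$ annihilate the selected vectors, so these remain eigenvectors and their complement is invariant. After trial $n$, we append at most $M$ further vectors, with $k_i=n$, so that the columns of $\hat w$ lie in the span of all $q_i$.

Let $F_i=\operatorname{span}(q_1,\dots,q_i)$. The event $\{i\le R,\ k_i=k\}$, and $q_i$ on this event, are determined by $y_1,\dots,y_k$. By construction,

$$x^\top Q_jx'=x^\top\tilde Q_jx'\quad\text{if } x,x'\perp F_{i-1}\text{ and } j\le k_i,\quad\text{or if } x,x'\perp F_R. \tag{A2}$$

**Lemma 1.** *There is a deterministic $L\in[d^{2/3},d^{3/4}]$ for which*

$$\sum_k\tilde Q_k^2\preceq(L+1)I,\qquad R\le R_{\max}:=Cd^{1/3},\qquad L\langle R\rangle\le\frac{Cd}{\ln d}.$$

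*Proof.* On the range of $\Pi_k$, we have $H_{k-1}\preceq LI$ and hence $H_k\preceq(L+1)I$. Thus $\sum_k\tilde Q_k^2\preceq H_n\preceq(L+1)I$. Let $r$ be the number of vectors selected by the threshold. Since $\operatorname{tr}H_n\le n$, we have $r\le n/L$, and $R\le r+2M$.

For these $r$ vectors, define $b_i=(Q_1\Pi_1q_i,\dots,Q_n\Pi_nq_i)\in\mathbb R^{mn}$. Because $b_i\cdot b_l=q_i^\top H_nq_l$, the $b_i$ are orthogonal and $|b_i|^2\ge L$. Define $\mathcal Qx=(Q_1x,\dots,Q_nx)$. The vector $b_i$ agrees with $\mathcal Qq_i$ in its first $k_i$ blocks and vanishes afterward. Hence $(\mathcal Qq_i)\cdot b_l=b_i\cdot b_l$ for $l\le i$.

The $r\times r$ matrix with entries $(\mathcal Qq_i)\cdot b_l/|b_l|$ is therefore triangular, with determinant at least $L^{r/2}$. It is a compression of $\mathcal Q$, so its determinant is at most the product of the $r$ largest singular values of $\mathcal Q$.

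Let $\kappa_1\ge\kappa_2\ge\dots$ be the eigenvalues of $\mathcal Q^\top\mathcal Q=\sum_kQ_k^2$. They sum to $n$ and do not depend on $L$. The means $\bar\kappa_l=(\kappa_1\cdots\kappa_l)^{1/l}$ are nonincreasing, and we have shown $\bar\kappa_r\ge L$ if $r\ge1$. Thus $r\le\nu(L):=\#\{l:\bar\kappa_l\ge L\}$.

Carleman's inequality states that $\sum_l\bar\kappa_l\le e\sum_l\kappa_l$. It gives $\int_0^\infty\langle\nu(L)\rangle\,dL\le en$. Since the integral of $1/L$ over $[d^{2/3},d^{3/4}]$ is $(\ln d)/12$, some $L$ in this interval has $L\langle\nu(L)\rangle\le12en/\ln d$. Adding $2ML$ proves the last claim. ∎

We fix this $L$ from now on.

### 3. Triangular decomposition and noise martingale

Apply the Gram–Schmidt procedure to $X_pq_1,\dots,X_pq_R$, and call the resulting vectors $u_{p1},\dots,u_{pR}$. They exist almost surely, because $R<d$ and $X_p$ has a density given the feedback. The vector $X_p^\top u_{pi}$ is orthogonal to $F_{i-1}$, so

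$$t_{pi}:=X_p^\top u_{pi}=a_{pi}q_i+x_{pi},\qquad a_{pi}>0,\quad x_{pi}\perp F_i. \tag{A3}$$

The matrix $(V_p)_{il}=t_{pi}\cdot q_l$ is upper triangular, and $X_pq_l=\sum_i(V_p)_{il}u_{pi}$. Define

$$c=\frac{\sqrt{2/d}}{\gamma},\qquad \Lambda_{p,k}=\sum_{j\le k,\ p_j=p}\zeta_j\tilde Q_j,\qquad \Omega=c^2\sum_p\Big\langle\sum_{i\le R}|\Lambda_{p,k_i}t_{pi}|^2\Big\rangle.$$

For the filtration generated by all $X_p$ and $\zeta_1,\dots,\zeta_k$, the matrices $\tilde Q_k$ are predictable and $\Lambda_{p,k}$ is a martingale. In particular, $\langle|\Lambda_{p,k}|^2\rangle\le n$, also at stopping times.

**Lemma 2.** $\Omega\le Cd/(\gamma^2\sqrt{\ln d})$.

*Proof.* Fix $p$, omit it from the notation, and set $\tilde Q_k=0$ in trials of other subtasks. Expanding the fourth power gives

$$\langle\operatorname{tr}\Lambda_k^4-\operatorname{tr}\Lambda_{k-1}^4\rangle=\langle4\operatorname{tr}\Lambda_{k-1}^2\tilde Q_k^2+2\operatorname{tr}(\Lambda_{k-1}\tilde Q_k)^2+3\operatorname{tr}\tilde Q_k^4\rangle\le6\langle\operatorname{tr}\Lambda_{k-1}^2\tilde Q_k^2\rangle+3.$$

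The conditional mean of $\Lambda_n^2$ at time $k-1$ is $\succeq\Lambda_{k-1}^2$, so we may replace $\Lambda_{k-1}$ by $\Lambda_n$ on the right. We sum over $k$ and use the Cauchy–Schwarz inequality with $\operatorname{tr}(\sum_k\tilde Q_k^2)^2\le n(L+1)$. For $\chi=\langle\operatorname{tr}\Lambda_n^4\rangle$, this yields $\chi\le6\sqrt{\chi\, n(L+1)}+3n$, and hence $\chi\le42n(L+1)$.

The vector $t_i$ is measurable at time $k_i$, so replacing $\Lambda_{k_i}$ by $\Lambda_n$ can only increase $\Omega$. The matrix $\sum_it_it_i^\top$ has rank at most $R$ and norm at most $\|X\|^2$. Therefore

$$\Big\langle\sum_i|\Lambda_nt_i|^2\Big\rangle\le\big\langle(\operatorname{tr}\Lambda_n^4)^{1/2}\sqrt R\,\|X\|^2\big\rangle\le\sqrt{\chi\,\langle R\|X\|^4\rangle}\le Cd\sqrt{d\,L\langle R\rangle},$$

where we used Eq. (A1). Lemma 1 completes the proof. ∎

### 4. Conditional distribution and integration by parts

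Given $y_1,\dots,y_k$, the matrices $Q_1,\dots,Q_k$ are fixed. By Bayes' rule, the $X_p$ are then independent, with densities proportional to

$$\exp\big[-\tfrac12|X_p|^2+\ell_p(X_p)\big],\qquad \ell_p=-\tfrac12\sum_j\zeta_j^2 .$$

The sum runs over $j\le k$ with $p_j=p$, and $\zeta_j$ is regarded as a function of $X_p$ through Eq. (3). The derivatives in a direction $\Delta$ are

$$\ell_p'=c\sum_j\zeta_j\operatorname{tr}(X_pQ_j\Delta^\top),\qquad \ell_p''=-c^2\sum_j[\operatorname{tr}(X_pQ_j\Delta^\top)]^2+c\sum_j\zeta_j\operatorname{tr}(\Delta Q_j\Delta^\top). \tag{A4}$$

**Lemma 3.** *Let $x$ have a density proportional to $\exp[-|x|^2/2+\ell(x)]$, where $\ell\le0$ is a polynomial. Let $\Phi$ be an orthogonal projector. Then*

*(a) $\langle|\Phi x|^2\rangle=\operatorname{tr}\Phi+\langle|\Phi\nabla\ell|^2\rangle+\langle\operatorname{tr}\Phi\nabla^2\ell\rangle$;*

*(b) $\operatorname{tr}\operatorname{Cov}(x)\ge\operatorname{tr}\Phi+\langle\operatorname{tr}\Phi\nabla^2\ell\rangle$;*

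*(c) in dimension $\beta+2\ge3$, $\big\langle(|x|-\beta/|x|)^2\big\rangle\le4+\big\langle(x\cdot\nabla\ell/|x|)^2\big\rangle$.*

*Proof.* For (a), two integrations by parts show that $(|\Phi x|^2-\operatorname{tr}\Phi)e^\ell$ and $\operatorname{tr}(\Phi\nabla^2e^\ell)$ have the same Gaussian integral.

One integration by parts gives $\langle x\rangle=\langle\nabla\ell\rangle$, so $|\langle\Phi x\rangle|^2\le\langle|\Phi\nabla\ell|^2\rangle$. Subtracting this from (a) bounds the variance of $\Phi x$ and proves (b).

For (c), use $\langle x\cdot f-\operatorname{div}f\rangle=\langle f\cdot\nabla\ell\rangle$ with $f=(1-\beta/|x|^2)x$. In dimension at least three, all terms are integrable and the origin gives no boundary term. We obtain

$$\big\langle(|x|-\beta/|x|)^2\big\rangle-2=\big\langle(|x|-\beta/|x|)\,x\cdot\nabla\ell/|x|\big\rangle.$$

Bounding the product on the right by half the sum of the squares proves (c). ∎

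## APPENDIX B: DERIVATION OF THE LOWER BOUND

In Secs. B 1 and B 2, we work on the event $\{i\le R\}$ and condition on the feedback up to trial $k_i$.

### 1. Diagonal entries

Condition also on all of $X_p$ except the component of $X_pq_i$ orthogonal to $u_{p1},\dots,u_{p,i-1}$. This component is $a_{pi}u_{pi}$. It lives in dimension $\beta+2$, with $\beta=d-i-1$.

By Eqs. (A2) and (A4) with $\Delta=u_{pi}q_i^\top$, the radial derivative of $\ell_p$ is $c\,t_{pi}^\top\Lambda_{p,k_i}q_i$. Lemma 3(c) gives

$$\langle(a_{pi}-\beta/a_{pi})^2\rangle\le4+c^2\langle|\Lambda_{p,k_i}t_{pi}|^2\rangle.$$

Let $\psi(a)=a^2-1-\ln a^2$. This function is convex for $a>0$, and $\psi(a)\le(a-1/a)^2$. Hence

$$\psi(a/\sqrt d)\le\psi(a/\sqrt\beta)+\ln(d/\beta)\le(a-\beta/a)^2/\beta+\ln(d/\beta).$$

Using $\beta\ge d/2$ and $\ln(d/\beta)\le2(i+1)/d$, we obtain

$$\sum_p\Big\langle\sum_{i\le R}\psi(a_{pi}/\sqrt d)\Big\rangle\le\frac{C(\Omega+R_{\max}^2)}{d}. \tag{B1}$$

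### 2. Rows at the time of their selection

Now condition, for every $p$, on the restriction of $X_p$ to $F_i$, which determines $u_{pi}$, and on $(I-u_{pi}u_{pi}^\top)X_p$. The remaining variable is $x=(x_{1i},\dots,x_{Pi})\in(F_i^\perp)^P$. Its density has the form of Lemma 3 with $\ell=\sum_p\ell_p$.

Take $\Delta=u_{pi}f^\top$ with $f\perp F_i$ in Eq. (A4). By Eq. (A2),

$$\ell_p'=c\,t_{pi}^\top\Lambda_{p,k_i}f,\qquad \ell_p''\le c\,f^\top\Lambda_{p,k_i}f.$$

Let $\Phi$ project onto the vectors $(f,\dots,f)$. Then $\operatorname{tr}\Phi=m-i$ and $P|\Phi x|^2=|\sum_px_{pi}|^2$. The trace of any compression of $\Lambda_{p,k_i}$ is at most $\sqrt m\,|\Lambda_{p,k_i}|$, so Lemma 3(a) yields

$$\Big\langle\Big|\sum_px_{pi}\Big|^2\Big\rangle\le P(m-i)+\sum_p\big\langle Pc^2|\Lambda_{p,k_i}t_{pi}|^2+c\sqrt m\,|\Lambda_{p,k_i}|\big\rangle.$$

Removing the conditioning and summing over $i$ gives

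$$\Big\langle\sum_{i\le R}\Big[\Big|\sum_px_{pi}\Big|^2-P(m-i)\Big]\Big\rangle\le P\Omega+\frac{CR_{\max}\sqrt d}{\gamma}. \tag{B2}$$

### 3. Variance left at the end of learning

Let $\Pi_*$ project onto $F_R^\perp$, let $U_p=(u_{p1},\dots,u_{pR})$, and put $Z_p=U_p^\top X_p\Pi_*$. The $i$th row of $Z_p$ is $\Pi_*x_{pi}$.

Condition on all feedback and, for every $p$, on $X_p(I-\Pi_*)$ and $(I-U_pU_p^\top)X_p$. The $Z_p$ are then independent. Each has a density as in Lemma 3, on a space of dimension $R(m-R)$.

Let $n_p$ be the number of trials of subtask $p$. The $n_p$ matrices $U_p^\top X_p(I-\Pi_*)Q_j\Pi_*$ with $p_j=p$ are fixed by the conditioning. Let $\Phi$ project onto their orthogonal complement, so that $\operatorname{tr}\Phi\ge R(m-R)-n_p$.

For $W$ in the range of $\Phi$ and $\Delta=U_pW$, Eqs. (A2) and (A4) give

$$\ell_p''=-c^2\sum_j[\operatorname{tr}(Z_p\tilde Q_jW^\top)]^2+c\operatorname{tr}(W\Lambda_{p,n}W^\top).$$

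We sum this over an orthonormal basis of the range. For the first term, we use $\sum_j|Z_p\tilde Q_j|^2\le(L+1)R\|X_p\|^2$. For the second, we use that the map $W\mapsto W\Lambda_{p,n}$ has Frobenius norm $\sqrt R\,|\Lambda_{p,n}|$ and that $|\Phi|\le\sqrt{Rm}$. Thus

$$\operatorname{tr}\Phi\nabla^2\ell_p\ge-c^2(L+1)R\|X_p\|^2-cR\sqrt m\,|\Lambda_{p,n}|.$$

The conditional mean of $|\sum_pZ_p|^2$ is at least the sum of the conditional variances. Lemma 3(b), Eq. (A1) and $\sum_pn_p=n$ therefore imply

$$\Big\langle\Big|\sum_pZ_p\Big|^2-PR(m-R)\Big\rangle\ge-n-\frac{CL\langle R\rangle}{\gamma^2}-\frac{CR_{\max}\sqrt d}{\gamma}. \tag{B3}$$

### 4. The averaged triangular factor

Splitting $x_{pi}$ into its components in $F_R$ and $F_R^\perp$ gives

$$\sum_i\Big|\sum_px_{pi}\Big|^2=\sum_{i<l}\Big[\sum_p(V_p)_{il}\Big]^2+\Big|\sum_pZ_p\Big|^2.$$

We subtract Eq. (B3) from Eq. (B2) and note that $\sum_{i\le R}(m-i)-R(m-R)=R(R-1)/2$. By Lemmas 1 and 2,

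$$\Big\langle\sum_{i<l}\Big[\sum_p(V_p)_{il}\Big]^2\Big\rangle\le n+\frac{Cd}{\gamma^2\sqrt{\ln d}}.$$

Define

$$V=\frac1{P\sqrt d}\sum_pV_p,\qquad \mathcal D=|V|^2-R-\ln(\det V)^2=\sum_{i<l}V_{il}^2+\sum_i\psi(V_{ii}).$$

The convexity of $\psi$ and Eq. (B1) control the diagonal part. Since $n/(P^2d)=M\tau$, we conclude that

$$\langle\mathcal D\rangle\le M\tau+\frac{C}{\gamma^2\sqrt{\ln d}}. \tag{B4}$$

### 5. Error and displacement

In the basis $q_1,\dots,q_R$, the matrix $\hat w$ has the form $\hat Y=\binom{I_M}{Y}$, with $Y^\top Y=ww^\top=:S$. By convexity,

$$|V\hat Y|^2\le\frac1{Pd}\sum_p|V_p\hat Y|^2=\frac1{Pd}\sum_p|X_p\hat w|^2,$$

so $\langle|V\hat Y|^2\rangle\le M\varepsilon$. Consider

$$\Theta=I_R+\frac{\hat Y\hat Y^\top}{\lambda}-\begin{pmatrix}(S+\lambda)^{-1}&0\\0&0\end{pmatrix}.$$

Its lower right block is $I+YY^\top/\lambda$. The Schur complement of this block is

$$I+\lambda^{-1}I-(S+\lambda)^{-1}-\lambda^{-1}S(S+\lambda)^{-1}=I.$$

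Hence $\Theta$ is positive definite and $\det\Theta=\det(I+S/\lambda)$.

Every positive definite $R\times R$ matrix has trace at least $R$ plus its log-determinant. Applying this to $V\Theta V^\top$ gives

$$\mathcal D+\frac{|V\hat Y|^2}{\lambda}\ge\ln\det(I+S/\lambda)+\operatorname{tr}\big[V_0^\top V_0(S+\lambda)^{-1}\big], \tag{B5}$$

where $V_0$ is the leading $M\times M$ block of $V$.

The leading block of $V_p$ is the triangular factor of the Gaussian matrix $-B_p$. Its squared diagonal entries are $\chi^2_{d-i+1}$ distributed, and its entries above the diagonal are standard normal. Thus $\langle\|V_0^\top V_0-I\|\rangle\le C/\sqrt d$.

Up to an error with mean at most $C/(\lambda\sqrt d)$, the right-hand side of Eq. (B5) is therefore $\sum_ig_\lambda(s_i)$, where the $s_i$ are the eigenvalues of $S$. We have

$$g_\lambda'(s)=\frac{s+\lambda-1}{(s+\lambda)^2},\qquad g_\lambda''(s)=\frac{2-s-\lambda}{(s+\lambda)^3}.$$

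So $G_\lambda$ equals $g_\lambda$ while $s+\lambda\le1$ and is constant afterward. It is convex and bounded above by $g_\lambda$. Jensen's inequality gives $\langle\sum_ig_\lambda(s_i)\rangle\ge MG_\lambda(\rho)$. Averaging Eq. (B5), inserting Eq. (B4) and dividing by $M$ proves Theorem 1. ∎

### 6. Noise-free feedback

For Theorem 3, we change the selection rule. We start with the first $M$ coordinate vectors. Before a new center $w$ is used, and for the final output, we append vectors so that the columns of $\hat w$ lie in their span. Then $R\le R_{\max}:=M(J+2)$.

For the analysis, we add all $X_pq_i$ to the recorded history as soon as $q_i$ is selected. At every trial, $X_p\hat w$ is then known and its columns lie in the range of the current $U_p$. The feedback is therefore a linear functional of $U_p^\top X_p$ with known coefficients.

By induction, the $X_p$ are always conditionally independent standard normal matrices restricted to affine subspaces. Moreover, the block $(I-U_pU_p^\top)X_p$ on the complement of the selected vectors is unconstrained.

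At selection, $a_{pi}^2$ is consequently $\chi^2_{d-i+1}$ distributed, and the $x_{pi}$ are independent standard normal vectors. Equation (B1) holds with $\Omega=0$, and the left-hand side of Eq. (B2) vanishes. At the end, $Z_p$ is subject to at most $n_p$ linear constraints, so Eq. (B3) holds with right-hand side $-n$.

It follows that $\langle\mathcal D\rangle\le M\tau+CJ^2/d$, and Sec. B 5 applies unchanged. ∎

## APPENDIX C: ERROR CURVES FOR WEIGHT PERTURBATION

### 1. Recurrence relations

Put $D=MPd$, and let $e_p=A_pw^\top-B_p$ and $\Xi_p=A_p\xi^\top/\sqrt N$. The signal in Eq. (4) is $\sqrt N\operatorname{tr}(e_p^\top\Xi_p)$. Before normalization, it corresponds to $Q=(\hat w\hat\xi^\top+\hat\xi\hat w^\top)/2$, where $\hat\xi=\binom{0}{\xi^\top}$.

As $N\to\infty$, the $\Xi_p$ become independent standard normal matrices, independent of the past. Moreover, $\xi\xi^\top/N\to I$, while $w\xi^\top$ stays of order one. Hence $2|Q|^2/N\to M+|w|^2$. A trial of subtask $p$ then acts as

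$$e_{p'}\to e_{p'}-\theta\,\Xi_{p'}\ \text{ for all } p',\qquad |w|^2\to|w|^2+M\theta^2,$$

with

$$\theta=\frac hD\Big[\operatorname{tr}(e_p^\top\Xi_p)+\gamma\sqrt{d(M+|w|^2)}\,\zeta\Big].$$

By induction over the finitely many trials, all moments of $|e_p|$ and $|w|$ are bounded uniformly in $N$. The limit may thus be taken inside expectations.

We use $\big\langle[\operatorname{tr}(e_p^\top\Xi_p)]^2\sum_{p'}|\Xi_{p'}|^2\big\rangle=(D+2)\langle|e_p|^2\rangle$. Averaging over $p$ turns $\langle|e_p|^2\rangle$ into $D\varepsilon/P$, and we find

$$\Delta\varepsilon=\frac{-[2h-h^2(1+2/D)]\,\varepsilon+\gamma^2h^2(1+\rho)}{PD},\qquad \Delta\rho=\frac{h^2[\varepsilon+\gamma^2(1+\rho)]}{PD}. \tag{C1}$$

For $\gamma=0$, the best convergence factor is $1-1/[P(D+2)]$, in agreement with Eq. (16) of Ref. [1]. For uniformly random batches of $b$ subtasks, the signals and the noise variances add, which multiplies both right-hand sides by $b$.

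### 2. Optimal learning rates

One trial advances $\tau$ by $1/(PD)$. For continuous $h(\tau)$, Eq. (C1) is an Euler scheme for a linear differential equation. Letting $d\to\infty$ and then $\gamma\to0$ gives

$$\dot\varepsilon=-(2h-h^2)\varepsilon,\qquad \dot\rho=h^2\varepsilon,\qquad \varepsilon(0)=1,\quad\rho(0)=0. \tag{C2}$$

The choice $h=1$ proves part (i) of Theorem 2.

For part (ii), Eq. (9) gives $\dot v=-v/(1+v)$ and $2h-h^2=(1+2v)/(1+v)^2$. Differentiation shows that Eq. (10) solves Eq. (C2). For $\lambda=v/[v_0(1+v_0)]$, we have $\rho+\lambda=1/(1+v_0)<1$ and $\varepsilon/\lambda=1+v$. Therefore

$$G_\lambda(\rho)-\frac\varepsilon\lambda=(1+v_0)+\ln\frac{v_0}{v}-(1+v)=\tau.$$

Finally, Eq. (10) implies $\rho=(1-\varepsilon)/(1+v_0+v)$. At fixed $\varepsilon$, this runs continuously from $1-\varepsilon$ to $0$ as $v_0$ increases from $0$ to $\infty$. This completes the proof of Theorem 2. ∎
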